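# IDENTIFICATION AND FINITE-SAMPLE CONFIDENCE BANDS FOR SHAPE-CONSTRAINED STOCHASTIC FRONTIERS

Claude

*Autonomous unpublished manuscript*

Horváth, Horváth, and Zhou (2008, *Econometric Theory* 24, 1607–1627) obtained confidence bands for quantile frontiers that need no density estimate. We construct such a band for the monotone frontier itself, when output may be observed with noise. Inefficiency and noise have unknown distributions and are independent given the inputs. On the positive half-line, the first has a concave distribution function and the second has a real, nonincreasing characteristic function. The band is valid for every sample size, and the model is identified if this characteristic function has no zeros. Suppose also that the frontier is Lipschitz in $p$ inputs, the densities of the inputs and of small inefficiencies are bounded below, and the noise has a common characteristic function that decays regularly like $s^{-\beta}$. Then the width at interior inputs is $O_P((\log n/n)^{1/(p+1+2\beta)})$. Without noise this is the rate of the free disposal hull. For symmetrized gamma noise it is minimax optimal, even among methods that know the noise distribution.

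## 1. INTRODUCTION

Since Aigner, Lovell, and Schmidt (1977) and Meeusen and van den Broeck (1977), the output of a firm has been described by a frontier, a shortfall due to inefficiency, and random noise. Firm $i$ uses the inputs $\mathbf X_i\in\mathcal X\subseteq R^p$, and its output, or the logarithm of its output, is

$$Y_i=\varphi(\mathbf X_i)-U_i+V_i,\quad 1\le i\le n,\qquad\text{where }\varphi\text{ is nondecreasing on }\mathcal X. \tag{1.1}$$

Inequalities between vectors are meant coordinatewise, and $\|\cdot\|$ is the maximum norm.

If there is no noise, the free disposal hull estimates $\varphi$ at the rate $(\log n/n)^{1/(p+1)}$ under standard conditions (see Korostelev, Simar, and Tsybakov, 1995). It is very sensitive to errors in the data. Aragon, Daouia, and Thomas-Agnan (2005) therefore replaced $\varphi(\mathbf x)$ with $F_{\mathbf x}^{-1}(t)$, the $t$-quantile of $Y$ given $\mathbf X\le\mathbf x$. Horváth, Horváth, and Zhou (2008) found asymptotic confidence bands for these quantile frontiers. They avoid density estimation by inverting the score $I\{Y\le y\}-t$, whose mean is known at the true quantile. Their bands do not reach $\varphi$. There is no finite upper limit at $t=1$, and in the presence of noise $F_{\mathbf x}^{-1}(1)$ is no longer the frontier.

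Several authors have estimated a boundary from noisy data. Neumann (1997) and Goldenshluger and Tsybakov (2004) take the noise distribution as known. Hall and Simar (2002) allow it to be unknown, with a bias of the order of the noise variance. Schwarz and Van Bellegem (2010) and Kneip, Simar, and Van Keilegom (2015) consider normal noise with unknown variance. The work closest to ours is Florens, Simar, and Van Keilegom (2020), where the noise is only symmetric and the inefficiency density is modeled with Laguerre polynomials. For recent accounts of the difficulty of separating $U$ from $V$ in a cross section, we refer to Parmeter, Simar, Van Keilegom, and Zelenyuk (2024) and Ben-Moshe and Genesove (2026). We know of no confidence band for $\varphi$ that leaves both distributions unspecified.

We use shape restrictions only. Let $G_i$ be the distribution function of $U_i$ and $\psi_i$ the characteristic function of $V_i$, both conditional on the inputs. We assume that

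$$U_1,V_1,\ldots,U_n,V_n\ \text{ are independent given }\mathbf X_1,\ldots,\mathbf X_n, \tag{1.2}$$

$$U_i\ge0\ \text{ and }\ G_i\text{ is concave on }[0,\infty), \tag{1.3}$$

and

$$\psi_i\ \text{ is real and nonincreasing on }[0,\infty). \tag{1.4}$$

Every firm may have its own $G_i$ and $\psi_i$. Condition (1.3) is the decreasing density postulate of Banker (1993), with an atom at zero allowed. It holds for half-normal, exponential, and uniform inefficiency and in both simulation designs of Horváth et al. (2008). Condition (1.4) holds for all scale mixtures of centered normal distributions. These include the normal, Laplace, logistic, Student, and Cauchy laws, and also $V_i=0$. It implies that $\psi_i\ge0$, because $\psi_i(s)\downarrow P(V_i=0)$.

It is classical that a decreasing density has a nonnegative sine transform (cf. Pólya, 1918). Noise multiplies this transform by $\psi_i\ge0$, and so, given the inputs,

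$$\mathrm E\sin\big(s(\varphi(\mathbf X_i)-Y_i)\big)\ge0\quad\text{for all }s>0. \tag{1.5}$$

Thus we have scores whose means have a known sign at the true frontier, whatever the two distributions are. Our first result shows that the same property identifies the whole model at a given input. Monotonicity of the characteristic function is not needed here.

**THEOREM 1.1.** *For $j=1,2$, let $\theta_j\in R$, let $U_j$ satisfy (1.3), and let $V_j$ be symmetric and independent of $U_j$, with a characteristic function that has no zeros. If*

$$\theta_1-U_1+V_1\overset{\mathcal D}=\theta_2-U_2+V_2,$$

*then $\theta_1=\theta_2$, $U_1\overset{\mathcal D}=U_2$, and $V_1\overset{\mathcal D}=V_2$.*

Delaigle and Hall (2016) based a deconvolution method on the fact that such noise does not change the phase of a characteristic function. Theorem 1.1 says that under (1.3) the phase determines both the location and the distribution.

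We note that symmetry of the noise alone is not enough, because a uniform $U$ is a constant plus a symmetric variable. Nor can (1.3) be relaxed to unimodality. If $V$ has density $\frac32(1-|v|)^2$ on $[-1,1]$, its characteristic function $6(s-\sin s)/s^3$ is positive. Yet $V=1-U$ with a unimodal $U$ whose support is $[0,2]$.

In the next section we turn (1.5) into a confidence band for $\varphi$. It is valid for every $n$ under (1.1)–(1.4), and it requires no bandwidth and no knowledge of whether noise is present. We bound its width under local conditions on the inputs, the frontier, and the two distributions. Section 3 gives the resulting rates and a matching lower bound for symmetrized gamma noise. The proofs are in Sections 4–6.

## 2. CONFIDENCE BANDS FOR $\varphi(\mathbf x)$

We combine many local tests through the monotonicity of $\varphi$. Dümbgen (2003) used this principle for regression curves, and Schmidt-Hieber, Munk, and Dümbgen (2013) developed multiscale tests for deconvolution with known noise. In our problem the scores oscillate, so one test can rule out only a short interval of values of $\varphi$. We therefore link the rejected intervals into chains. Probabilities in Theorems 2.1 and 2.2 are conditional on the inputs.

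Let $0<\alpha<1$ and

$$\lambda=\log(12n^{2p+6}/\alpha),\qquad \mathcal R_n=\{e^{j/n^2}: j=0,\pm1,\ldots,\pm n^3\}.$$

Our scores are the averaged sine functions

$$g_k(u)=k\int_0^1\tau^k\sin(\tau u)\,d\tau,\qquad k=1,2,\ldots$$

A box is a set $B=\{\mathbf z:\mathbf u\le\mathbf z\le\mathbf v\}$. We call the numbers $\xi_i\in[-1,1]$ *significant on $B$* if

$$\sum_{i:\mathbf X_i\in B}\xi_i\ \ge\ 3\Big(\lambda\sum_{i:\mathbf X_i\in B}\xi_i^2\Big)^{1/2}+4\lambda. \tag{2.1}$$

The following rules are applied to every box $B$, every $r\in\mathcal R_n$, every $1\le k\le n$, and every integer multiple $y$ of $1/(4nr)$.

(A) If $\xi_i=g_k(r(Y_i-y))$ are significant on $B$, we *exclude* the rectangle $B\times[y-1/(2kr),\,y]$.

(B) If $\xi_i=I\{|Y_i|\le r\}-\frac23$ are significant on $B$, we *exclude* $B\times[4r,\infty)$ and $B\times(-\infty,-4r]$.

Excluding $B\times J$ asserts that $\varphi(\mathbf X_i)\notin J$ for at least one $\mathbf X_i\in B$.

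We write $B\le B'$ if $\mathbf z\le\mathbf z'$ for all $\mathbf z\in B$ and $\mathbf z'\in B'$. Consider excluded rectangles $B_1\times J_1,\ldots,B_l\times J_l$ such that $J_j\cap J_{j+1}\ne\emptyset$ for all $j<l$. They form an *upper staircase at $\mathbf x$* if $\mathbf x\le B_1\le\cdots\le B_l$ and $J_l$ is unbounded above. They form a *lower staircase at $\mathbf x$* if $\mathbf x\ge B_1\ge\cdots\ge B_l$ and $J_l$ is unbounded below. We define

$$\varphi_n^+(\mathbf x)=\inf\{\inf J_1:\text{upper staircases at }\mathbf x\},\qquad \varphi_n^-(\mathbf x)=\sup\{\sup J_1:\text{lower staircases at }\mathbf x\},$$

with $\inf\emptyset=\infty$ and $\sup\emptyset=-\infty$. Both limits are nondecreasing in $\mathbf x$.

**THEOREM 2.1.** *If (1.1)–(1.4) hold, then for every $n$ and all values of the inputs,*

$$P\big(\varphi_n^-(\mathbf x)\le\varphi(\mathbf x)\le\varphi_n^+(\mathbf x)\ \text{ for all }\mathbf x\in\mathcal X\big)\ge1-\alpha.$$

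Next we consider the width at a point $\mathbf x\in\mathcal X$. Let $\mathcal N=\{\mathbf z:\|\mathbf z-\mathbf x\|\le h\}$ with $h>0$, and let $e^{-n/2}\le\delta\le M\le e^{n/2}$. We assume that for some $\kappa>0$,

$$\text{every closed cube in }\mathcal N\text{ with side }a\text{ contains at least }\kappa na^p-\lambda\text{ inputs}. \tag{2.2}$$

We also assume that for some nondecreasing $G:(0,\infty)\to(0,1]$,

$$|\varphi(\mathbf x)|\le M,\qquad G_i\ge G\quad\text{and}\quad P(|Y_i|\le M)\ge\tfrac34\quad\text{whenever }\mathbf X_i\in\mathcal N. \tag{2.3}$$

The noise near $\mathbf x$ is compared with a characteristic function $\psi$ that satisfies (1.4) and, for some integer $m\ge1$,

$$s^m\psi(s)\ \text{ is nondecreasing on }(0,5/\delta]. \tag{2.4}$$

None of these quantities is used to compute the band.

**THEOREM 2.2.** *There is an absolute constant $C$ with the following property. Assume that (1.1)–(1.4) and (2.2)–(2.4) hold and that, whenever $\mathbf X_i\in\mathcal N$,*

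$$|\varphi(\mathbf X_i)-\varphi(\mathbf x)|\le\frac{\delta}{Cm^2}\quad\text{and}\quad\sup_{0<s\le5/\delta}\Big|\frac{\psi_i(s)}{\psi(s)}-1\Big|\le\frac1{Cm^2}. \tag{2.5}$$

*Let $\mathcal I(u)=G(u)\psi^2(5/u)$. If*

$$Cm^8\sum_{j\ge0:\ 2^j\delta\le10M}\Big(\frac{\lambda}{\kappa n\,\mathcal I(2^j\delta)}\Big)^{1/p}\le h, \tag{2.6}$$

*then*

$$P\big(\varphi_n^-(\mathbf x)\ge\varphi(\mathbf x)-\delta\ \text{ and }\ \varphi_n^+(\mathbf x)\le\varphi(\mathbf x)+\delta\big)\ge1-n^{-2p-4}.$$

The function $\mathcal I(u)$ is the share of firms operating within $u$ of the frontier, discounted for the noise at resolution $u$. No smoothness of the inefficiency density is assumed.

We now specialize to random samples. For $L\ge1$, let $\mathcal P(\psi,L)$ be the class of models satisfying (1.1)–(1.4) in which:

- the $(\mathbf X_i,U_i,V_i)$ are independent and identically distributed, and $\mathbf X_i$ has a density that is at least $1/L$ on $\mathcal X=[0,1]^p$;
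- $|\varphi|\le L$, and $\varphi$ is Lipschitz with constant $L$;
- $P(U_i\le u\mid\mathbf X_i)\ge u/L$ for $0\le u\le1$, and $P(|Y_i|\le L\mid\mathbf X_i)\ge\frac34$;
- $V_i$ is independent of $(\mathbf X_i,U_i)$ and has characteristic function $\psi$.

**COROLLARY 2.1.** *There is a constant $C_1=C_1(p,L,\alpha)\ge1$ with the following property. Let $0<b<\frac12$. Assume that $\psi$, $m$, and $\delta=\delta_n\to0$, all of which may depend on $n$, satisfy (2.4) and*

$$n\delta^{p+1}\psi^2(5/\delta)\ge C_1m^{10p}\log n. \tag{2.7}$$

*Then for all large $n$ and all models in $\mathcal P(\psi,L)$,*

$$P\Big(\sup_{\mathbf x\in[b,1-b]^p}\big(\varphi_n^+(\mathbf x)-\varphi_n^-(\mathbf x)\big)\le3\delta_n\Big)\ge1-\frac1n.$$

**Remark 2.1.** Suppose that up to $n_0$ outputs are replaced by arbitrary values. This changes the two sums in (2.1) by at most $2n_0$ and $n_0$. Hence Theorem 2.1 remains true if $2n_0+3(\lambda n_0)^{1/2}$ is added to the right side of (2.1).

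**Remark 2.2.** Each box can be shrunk to the smallest box containing the same inputs. By (5.1), rule (A) excludes nothing unless $y$ is within $2kn/r$ of an output. Thus, for fixed $p$, the staircases are paths in a graph whose size is polynomial in $n$. We have not optimized the grids or the constants, and the band as defined will be very conservative in moderate samples.

## 3. EXAMPLES AND A LOWER BOUND

We apply Corollary 2.1 to several noise distributions. The band is the same in every case, and its width is measured on $[b,1-b]^p$.

**Example 3.1.** Assume that $\psi(s)\ge c(1+s)^{-\beta}$ for some $c>0$ and $\beta\ge0$, and that $s^m\psi(s)$ is nondecreasing on $(0,\infty)$ for some $m$. Then (2.7) holds with a constant multiple of

$$r_{n,\beta}=(\log n/n)^{1/(p+1+2\beta)}.$$

This covers the symmetrized gamma laws

$$\psi_{(\beta)}(s)=(1+s^2)^{-\beta/2},$$

where $\beta=2$ is Laplace noise and $\beta=0$ is the absence of noise. In the latter case the band has the rate of the free disposal hull, although it is valid for every noise satisfying (1.4). The rate $r_{n,0}$ also holds if each output is hit, with a fixed probability $q<1$, by a Cauchy error. Indeed, then $\psi(s)=1-q+qe^{-\sigma|s|}\ge1-q$ and $-s\psi'(s)/\psi(s)\le1/(1-q)$.

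**Example 3.2.** Let the noise be normal with a bounded standard deviation $\sigma=\sigma_n\ge0$. Then the width is at most of the order

$$r_{n,0}+\frac{\sigma}{(\log(e+\sigma/r_{n,0}))^{1/2}}. \tag{3.1}$$

To see this, let $\delta$ be $A\ge8$ times (3.1), and put $t=\sigma/r_{n,0}$, $z=\sigma^2/\delta^2$, and $m=1+\lfloor25z\rfloor$. Then (2.4) holds, and $z\le A^{-2}\log(e+t)$. Hence, with $C_2=C_2(p)$,

$$m^{10p}\psi^{-2}(5/\delta)\le C_2e^{26z}\le C_2(e+t)^{1/2}.$$

On the other hand, $n\delta^{p+1}/\log n\ge\delta/r_{n,0}\ge A(e+t)^{1/2}/2$. So (2.7) holds if $A$ is large.

**Example 3.3.** For any normal scale mixture, $-\log\psi(v^{1/2})$ is concave in $v$ and vanishes at $0$. Hence $-s\psi'(s)/\psi(s)\le2\log(1/\psi(s))$, and (2.4) holds for every $m\ge2\log(1/\psi(5/\delta))$. Thus (2.7) holds for each fixed $\delta$ and all large $n$. It follows that the width tends to zero in probability for every such noise, with no moment condition.

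We do not claim that (3.1) is optimal for fixed $\sigma>0$. The next result shows that the rates in Example 3.1 are optimal for $\psi_{(\beta)}$, including the logarithm.

**THEOREM 3.1.** *Let $\beta\ge0$, and let $L$ be large enough, depending on $p$ and $\beta$. For every $\eta>0$ there is $c>0$ such that, for all large $n$ and every estimator $\hat\varphi_n$, some model in $\mathcal P(\psi_{(\beta)},L)$ satisfies*

$$P\Big(\sup_{\mathbf x\in[1/4,3/4]^p}|\hat\varphi_n(\mathbf x)-\varphi(\mathbf x)|\ge cr_{n,\beta}\Big)\ge1-\eta.$$

*Consequently, any band with coverage $1-\alpha$ on this class has, under some model in the class, maximal width at least $cr_{n,\beta}$ on $[1/4,3/4]^p$ with probability at least $1-\alpha-\eta$.*

The estimators in Theorem 3.1 may use the noise distribution. So in these classes neither ignorance of the noise nor the demand for finite-sample coverage changes the minimax rate.

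## 4. PROOF OF THEOREM 1.1

By Khinchine's theorem (see Feller, 1971, Sect. V.9), $U$ satisfies (1.3) if and only if

$$U\overset{\mathcal D}=RW, \tag{4.1}$$

where $R$ is uniform on $(0,1)$ and $W\ge0$ is independent of $R$. Expressions involving $W$ are defined at $W=0$ by continuity. Let $\chi(z)=\mathrm Ee^{\mathrm izU}$ and

$$H(z)=-\mathrm iz\chi(z)=\mathrm E\,\frac{1-e^{\mathrm izW}}{W},\qquad\operatorname{Im}z\ge0. \tag{4.2}$$

This function is continuous on the closed upper half-plane and analytic in its interior. Also, $H(s)\sim-\mathrm is$ as $s\to0$.

**LEMMA 4.1.** *If (1.3) holds, then $\operatorname{Re}H(z)>0$ for $\operatorname{Im}z>0$. Every real zero $s\ne0$ of $H$ is a period of $H$, and the real zeros are isolated.*

**Proof.** The integrand in (4.2) has positive real part if $\operatorname{Im}z>0$, and nonnegative real part if $z$ is real. Let $H(s)=0$ for a real $s\ne0$. Taking real parts we get $e^{\mathrm isW}=1$ a.s., and therefore $0=H(s)=-\mathrm isP(W=0)$. Hence $W>0$ a.s., and $s$ is a period by (4.2). The zero at the origin is isolated, and by periodicity so are the others. ■

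**Proof of Theorem 1.1.** Let $\chi_j$ and $H_j$ correspond to $U_j$, and let $\psi_j$ be the characteristic function of $V_j$. Then $\psi_j>0$, and the equality of the distributions gives

$$H_2(s)\psi_2(s)=e^{\mathrm is(\theta_2-\theta_1)}H_1(s)\psi_1(s),\qquad s\in R. \tag{4.3}$$

Thus $H_1$ and $H_2$ have the same real zeros. Let $s_0\le\infty$ be the first positive one. By Lemma 4.1, $\arg H_j\in[-\pi/2,\pi/2]$ is continuous away from the zeros, and it tends to $-\pi/2$ as $s\downarrow0$. So (4.3) yields

$$\arg H_2(s)-\arg H_1(s)=s(\theta_2-\theta_1),\qquad0<s<s_0. \tag{4.4}$$

If $s_0=\infty$, then $\theta_1=\theta_2$, because the left side is bounded. If $s_0<\infty$, then $H_j(s)=H_j(s-s_0)\sim\mathrm i(s_0-s)$ as $s\uparrow s_0$. Both arguments tend to $\pi/2$, and (4.4) again gives $\theta_1=\theta_2$.

The rest is the minimum phase argument of signal analysis. The function $\arg H_2-\arg H_1$ is bounded and harmonic in the upper half-plane. By (4.3) its boundary values vanish outside a countable set, so it vanishes identically. Hence the analytic function $H_2/H_1=\chi_2/\chi_1$ is real and therefore constant. Letting $z\to0$ we get $\chi_1=\chi_2$. Now (4.3) and continuity give $\psi_1=\psi_2$. ■

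## 5. PROOFS OF THEOREMS 2.1 AND 2.2

We condition on the inputs and write $\theta_i=\varphi(\mathbf X_i)$. Let $\chi_i$ be the characteristic function of $U_i$, and let

$$A_k(u)=k\int_0^1\tau^{k-1}\cos(\tau u)\,d\tau,$$

so that $g_k=-A_k'$. The definition of $g_k$ and integration by parts give

$$\max\{|g_k(u)|,|g_k'(u)|\}\le\min(1,2k/|u|). \tag{5.1}$$

For a uniform $R$ we have

$$\mathrm Eg_k(a+bR)=\frac{A_k(a)-A_k(a+b)}{b},\qquad b>0. \tag{5.2}$$

By (4.1), $G_i(u)=\mathrm E\min(1,u/W_i)$ for $u>0$, and $|\chi_i(s)|\le\mathrm E\min(1,2/(sW_i))$ for $s>0$. Hence

$$|\chi_i(s)|\le G_i(2/s)\qquad\text{and}\qquad G_i(au)\le aG_i(u)\quad\text{for }a\ge1. \tag{5.3}$$

Conditioning on $V_i$ and using the concavity of $G_i$, we also get

$$P(y\le Y_i\le y+u)\le G_i(u)\quad\text{for all }y\in R,\ u>0. \tag{5.4}$$

The first lemma is a version of (1.5) that tolerates a small error in the location.

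**LEMMA 5.1.** *If (1.1)–(1.4) hold, $r>0$, and $y-1/(2kr)\le\theta_i\le y$, then $\mathrm Eg_k(r(Y_i-y))\le0$.*

**Proof.** First we show that

$$A_k(v)\le A_k(a)\quad\text{if }0\le a\le1/(2k)\text{ and }v\ge a. \tag{5.5}$$

This is clear for $v\le\pi$. Let $v>\pi$, let $T$ have density $k\tau^{k-1}\le k$ on $[0,1]$, and let $Z$ be the distance from $vT/(2\pi)$ to the nearest integer. The interval $[0,v/(2\pi)]$ is covered by $\lceil v/\pi\rceil\le2v/\pi$ intervals of the form $[j/2,(j+1)/2]$. Hence $P(Z\le z)\le4kz$, and so $\mathrm EZ^2\ge1/(48k^2)$. Therefore

$$1-A_k(v)=2\mathrm E\sin^2(\pi Z)\ge8\mathrm EZ^2\ge\frac1{6k^2}\ge\frac{a^2}2\ge1-A_k(a),$$

which proves (5.5).

Let $d=y-\theta_i$. By (4.1), (5.2), and (5.5) we have $\mathrm Eg_k(rt(d+U_i))\ge0$ for all $0<t\le1$. By (1.4) there is a measure $\nu$ on $(0,1]$ such that $\psi_i(r\tau)=\nu([\tau,1])$ for $0<\tau\le1$. Fubini's theorem gives

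$$\begin{aligned}\mathrm Eg_k(r(y-Y_i))&=k\int_0^1\tau^k\psi_i(r\tau)\,\mathrm E\sin(r\tau(d+U_i))\,d\tau\\&=\int t^{k+1}\,\mathrm Eg_k(rt(d+U_i))\,\nu(dt)\ge0.\end{aligned}$$

The lemma follows because $g_k$ is odd. ■

**LEMMA 5.2.** *If (1.1)–(1.4) hold and $|\theta_i|\ge4r>0$, then $P(|Y_i|\le r)\le\frac23$.*

**Proof.** If $\theta_i\le-4r$, then $P(Y_i<-r)\ge P(V_i\le0)\ge\frac12$. If $\theta_i\ge4r$, then by (5.4),

$$1-P(|Y_i|\le r)\ge P(V_i\ge0,\ U_i\le2r)\ge\tfrac12G_i(2r)\ge\tfrac12P(|Y_i|\le r).\qquad■$$

**LEMMA 5.3.** *Let $\xi_i\in[-1,1]$ be independent, and let $S=\sum\xi_i$ and $Q=\sum\xi_i^2$ be the sums in (2.1).*

(i) *If $\mathrm E\xi_i\le0$ for every term, then (2.1) has probability at most $ne^{-\lambda}$.*

(ii) *If $q\ge\max(\mathrm EQ,\lambda)$ and $\mathrm ES\ge13(q\lambda)^{1/2}$, then (2.1) has probability at least $1-2e^{-\lambda}$.*

**Proof.** (i) We use a standard self-normalization argument. Because $e^{u-u^2}\le1+u$ for $u\ge-\frac12$, we have $\mathrm E\exp(tS-t^2Q)\le1$ for $0<t\le\frac12$. So, outside an event of probability at most $ne^{-\lambda}$,

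$$S<\lambda/t+tQ\quad\text{for }t=2^{-1},\ldots,2^{-n}.$$

If $Q\le4\lambda$, then $t=\frac12$ gives $S<4\lambda$. Otherwise, because $Q\le n$ and $\lambda\ge1$, one of these $t$ lies between $\frac12(\lambda/Q)^{1/2}$ and $(\lambda/Q)^{1/2}$. It gives $S<3(\lambda Q)^{1/2}$.

(ii) Both $S$ and $Q$ have variance at most $q$. By Bernstein's inequality, with probability at least $1-2e^{-\lambda}$,

$$S\ge\mathrm ES-(2q\lambda)^{1/2}-\tfrac43\lambda\ge10(q\lambda)^{1/2}\quad\text{and}\quad Q\le q+(2q\lambda)^{1/2}+\tfrac23\lambda\le4q.$$

These inequalities imply (2.1). ■

**Proof of Theorem 2.1.** We call the exclusion of $B\times J$ *false* if $\theta_i\in J$ for all $\mathbf X_i\in B$. Nothing is excluded on a box without inputs, and the other boxes determine at most $n^{2p}$ sets of indices.

Fix such a set and one of the at most $3n^3$ values of $r$. For each $k\le n$, at most $2n/k+1\le3n$ values of $y$ can give a false exclusion under rule (A). Rule (B) adds one test. Hence at most

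$$n^{2p}\cdot3n^3(3n^2+1)\le12n^{2p+5}$$

tests can give a false exclusion. By Lemmas 5.1, 5.2, and 5.3(i), each does so with probability at most $ne^{-\lambda}$. Thus with probability at least $1-\alpha$ no exclusion is false.

On this event consider an upper staircase at $\mathbf x$. We claim that every $B_j$ contains an input with $\theta_i<\inf J_j$. This holds for $j=l$, because $J_l$ is closed and unbounded above. If it holds for $j+1$, then by monotonicity every input in $B_j$ has

$$\theta_i<\inf J_{j+1}\le\sup J_j.$$

One of these inputs has $\theta_i\notin J_j$, and hence $\theta_i<\inf J_j$. This proves the claim.

Taking $j=1$ we get $\varphi(\mathbf x)<\inf J_1$, and so $\varphi(\mathbf x)\le\varphi_n^+(\mathbf x)$. Reversing the inequalities gives the result for $\varphi_n^-$. ■

Next we show that wrong values of the frontier are excluded. We start with the case of no noise.

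**LEMMA 5.4.** *There is an absolute constant $0<c_1\le1$ with the following property. Let $U$ satisfy (1.3), $0<\gamma\le\frac1{10}$, and $D=|d|>0$. Then there are $\rho\in[3/D,5/D]$ and $d'\in\{d,d+\gamma D\}$ such that*

$$\mathrm Eg_1(\rho(d'+U))\le-c_1\gamma^2P(U\le D).$$

**Proof.** By scaling we can assume that $D=1$. We use (4.1) and (5.2) with $A_1(v)=\sin v/v$, recalling that $P(U\le1)=\mathrm E\min(1,1/W)$.

If $d=1$, we take $d'=1$ and $\rho=3\pi/2$. Then $A_1(\rho)=-1/\rho$, and $A_1(v)\ge-1/v$ for $v>0$. Hence

$$-\mathrm Eg_1(\rho(1+Rw))\ge\frac1{\rho^2(1+w)}\ge\frac{\min(1,1/w)}{45},$$

and we integrate with respect to the distribution of $W$.

Let $d=-1$. The function $A_1$ attains its minimum only at $\pm v_0$, where $v_0=4.493\ldots$. Also, $A_1''(v_0)=-A_1(v_0)>0$, and $A_1$ vanishes at infinity. Therefore the function

$$e(w)=\frac{A_1(v_0(w-1))-A_1(v_0)}{v_0w}$$

is nonnegative, and for some absolute constant $0<c\le1$,

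$$e(w)\ge c\min\{1,(w-2)^2\}/w\quad\text{if }w>1. \tag{5.6}$$

Consider the three choices

$$(\rho,d')=(v_0,-1),\qquad(v_0/(1-\gamma),\,-1+\gamma),\qquad(\pi,-1).$$

The corresponding values of $-\mathrm Eg_1(\rho(d'+Rw))$ are $e(w)$, $e(w')$ with $w'=w/(1-\gamma)$, and

$$e^*(w)=\frac{A_1(\pi(w-1))}{\pi w}.$$

If $w\le1$, then $\sin\pi w\ge\pi w(1-w)$ gives $e^*(w)\ge1/\pi$. If $w>1$, then $e^*(w)\ge-1/w$. In that case also $w+\gamma\le w'\le2w$, so one of $w$ and $w'$ is at distance at least $\gamma/2$ from $2$, and (5.6) gives $e(w)+e(w')\ge c\gamma^2/(8w)$. With $c'=c\gamma^2/16\le1$ we conclude that

$$e(w)+e(w')+c'e^*(w)\ge\frac{c'}\pi\min(1,1/w)\quad\text{for all }w\ge0.$$

After integration, one of the three choices must satisfy $-\mathrm Eg_1(\rho(d'+U))\ge c'P(U\le1)/(3\pi)$. ■

In the rest of the proof of Theorem 2.2 we write $\theta=\varphi(\mathbf x)$ and

$$k=m+1,\qquad\gamma=\frac1{40k},\qquad\epsilon=\frac{c_1\gamma^2}{14},\qquad\Lambda=\frac{30k\lambda}{\epsilon^3}.$$

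We choose the absolute constant $C$ so large that for all $m\ge1$,

$$\frac1{Cm^2}\le\epsilon\qquad\text{and}\qquad Cm^8\ge\frac{2\Lambda}{\gamma\lambda}. \tag{5.7}$$

The next lemma explains why no deconvolution is needed. The score that would undo the noise is, up to a small error, a positive mixture of the scores in rule (A). Hence one of those scores has power.

**LEMMA 5.5.** *Let the conditions of Theorem 2.2 hold. Let $B\subseteq\mathcal N$ be a box, $D=|y-\theta|\in[\delta,10M]$, and $\Gamma=\sum_{i:\mathbf X_i\in B}G_i(D)$. If*

$$\Gamma\psi^2(5/D)\ge\Lambda, \tag{5.8}$$

*then there is an interval $J\supseteq[y-\gamma D,y]$ such that $B\times J$ is excluded with probability at least $1-2e^{-\lambda}$.*

**Proof.** All sums are over $\mathbf X_i\in B$. We note that (5.8) implies $n\ge30k/\epsilon^3$.

The average of the $G_i$ is concave. By Lemma 5.4 there are $\rho\in[3/D,5/D]$ and $y'\in\{y,y+\gamma D\}$ such that

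$$\int_0^1\tau\Sigma_0(\rho\tau)\,d\tau\le-14\epsilon\Gamma,\qquad\text{where }\ \Sigma_0(s)=\sum\operatorname{Im}\big(e^{\mathrm is(y'-\theta)}\chi_i(s)\big). \tag{5.9}$$

We compare $\Sigma_0$ with

$$\Sigma(s)=\sum\mathrm E\sin(s(y'-Y_i))=\sum\psi_i(s)\operatorname{Im}\big(e^{\mathrm is(y'-\theta_i)}\chi_i(s)\big).$$

By (5.3), $\tau\sum|\chi_i(\rho\tau)|\le\sum G_i(2/\rho)\le\Gamma$ for $0<\tau\le1$. Using (2.5), (5.7), and $\rho\delta\le5$, we get

$$\tau|\Sigma_0(\rho\tau)|\le\Gamma\qquad\text{and}\qquad\tau\Big|\frac{\Sigma(\rho\tau)}{\psi(\rho\tau)}-\Sigma_0(\rho\tau)\Big|\le6\epsilon\Gamma. \tag{5.10}$$

Let $K(\tau)=1/(\tau^m\psi(\rho\tau))$ for $\epsilon\le\tau\le1$, and let $K(\tau)=K(\epsilon)$ for $0<\tau<\epsilon$. By (2.4), $K$ is nonincreasing. The factor $\tau^m\psi(\rho\tau)K(\tau)$ lies in $[0,1]$ and equals $1$ for $\tau\ge\epsilon$. Hence (5.9) and (5.10) give

$$\int_0^1\tau^kK(\tau)\Sigma(\rho\tau)\,d\tau\le-14\epsilon\Gamma+6\epsilon\Gamma+\epsilon\Gamma=-7\epsilon\Gamma. \tag{5.11}$$

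We write $K(\tau)=\nu([\tau,1])$ with a finite measure $\nu$ on $[\epsilon,1]$, and we put

$$\mu(r)=\sum\mathrm Eg_k(r(Y_i-y'))=-k\int_0^1\tau^k\Sigma(r\tau)\,d\tau.$$

By Fubini's theorem, (5.11) states that

$$\int\frac{t^{k+1}}k\,\mu(\rho t)\,\nu(dt)\ge7\epsilon\Gamma.$$

The total weight in this integral is

$$\int\frac{t^{k+1}}k\,\nu(dt)=\frac{k+1}k\int_0^1\tau^kK(\tau)\,d\tau\le2\int_0^1\frac{\tau\,d\tau}{\psi(\rho\tau)}\le\frac1{\psi(5/D)}.$$

Therefore some $r\in[3\epsilon/D,5/D]$ satisfies

$$\mu(r)\ge7\epsilon\psi(5/D)\Gamma. \tag{5.12}$$

Now we move to the grid. The bounds on $\delta$ and $M$, together with $n\ge30k/\epsilon^3$, give $k\le n$ and $[2\epsilon/D,5/D]\subseteq[e^{-n},e^n]$. Let $r^*$ be the largest element of $\mathcal R_n$ not exceeding $r$, so that $r^*\ge2\epsilon/D$. Let $y^*$ be the smallest multiple of $1/(4nr^*)$ with $y^*\ge y'$. We apply Lemma 5.3 to $\xi_i=g_k(r^*(Y_i-y^*))$.

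By (5.1), the two roundings change each score by at most $2k/n^2+1/(4n)\le3/n$. So by (5.8) and (5.12),

$$\mathrm ES\ge6\epsilon\psi(5/D)\Gamma.$$

To bound $\mathrm EQ$ we divide the line into intervals of length $2k/r^*\le kD/\epsilon$, starting at $y^*$. Then (5.1), (5.4), and (5.3) give

$$\mathrm EQ\le2\Big(1+\sum_{j\ge1}j^{-2}\Big)\sum G_i(2k/r^*)\le\frac{6k\Gamma}\epsilon.$$

Let $q=6k\Gamma/\epsilon$. By (5.8) we have $q\ge\lambda$ and

$$\frac{(\mathrm ES)^2}{q}\ge\frac{6\epsilon^3\Gamma\psi^2(5/D)}k\ge180\lambda.$$

By Lemma 5.3(ii), $B\times[y^*-1/(2kr^*),y^*]$ is excluded with probability at least $1-2e^{-\lambda}$. Finally, $y^*\ge y$ and

$$y^*-\frac1{2kr^*}\le y'-\frac1{4kr^*}\le y+\gamma D-\frac D{20k}=y-\gamma D.\qquad■$$

**Proof of Theorem 2.2.** Let $D_j=\delta(1+\gamma)^j$, and let $l$ be the smallest integer with $D_l\ge9M$. Then $l\ge1$ and $D_l\le10M$. We define

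$$a_j=\Big(\frac{2\Lambda}{\kappa n\,\mathcal I(D_{j-1})}\Big)^{1/p},\qquad1\le j\le l+1.$$

The function $\mathcal I$ is nondecreasing and bounded by $1$. Every interval $[u,2u)$ contains at most $1/\gamma$ of the $D_j$. So (2.6) and (5.7) give $a_1+\cdots+a_{l+1}\le h$.

Hence we can place cubes $\mathbf x\le B_1\le\cdots\le B_{l+1}$ with sides $a_j$ corner to corner along the diagonal of $\mathcal N$. By (2.2), $B_j$ contains at least $\Lambda/\mathcal I(D_{j-1})$ inputs. In particular, $n\ge\Lambda$, and (5.8) holds on $B_j$ for every $D\ge D_{j-1}$.

For $j\le l$ we use Lemma 5.5 with $y=\theta+D_j$. With probability at least $1-2e^{-\lambda}$ it gives an excluded rectangle $B_j\times J_j$ with

$$J_j\supseteq[\theta+D_{j-1},\,\theta+D_j].$$

On $B_{l+1}$, which contains $N\ge\Lambda\ge156^2\lambda$ inputs, we use rule (B) with some $r\in\mathcal R_n\cap[M,2M]$. By (2.3), $\mathrm ES\ge N/12$, and so Lemma 5.3(ii) applies with $q=N$. Thus, with probability at least $1-2e^{-\lambda}$, we exclude $B_{l+1}\times J_{l+1}$, where

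$$J_{l+1}=[4r,\infty)\supseteq[\theta+D_l,\infty).$$

If all these rectangles are excluded, they form an upper staircase at $\mathbf x$, and $\varphi_n^+(\mathbf x)\le\theta+\delta$.

For the lower limit we reflect the cubes in $\mathbf x$ and use Lemma 5.5 with $y=\theta-D_{j-1}$. This gives $J_j\supseteq[\theta-D_j,\theta-D_{j-1}]$ for $j\le l$. Rule (B) gives $J_{l+1}\supseteq(-\infty,\theta-D_l]$. If these rectangles are excluded, then $\varphi_n^-(\mathbf x)\ge\theta-\delta$.

Finally, $l+1\le40k(1+\log_2(10e^n))\le n^2$, because $n\ge\Lambda$. So the probability that one of the $2(l+1)$ exclusions fails is at most $4n^2e^{-\lambda}\le n^{-2p-4}$. ■

**Proof of Corollary 2.1.** There are at most $n^{p+1}$ cubes in $[0,1]^p$ with vertices in $n^{-1}Z^p$. By the Chernoff bound, a binomial variable with mean $\mu$ is below $\mu/2-\lambda$ with probability at most $e^{-\lambda}$. Every cube in $[0,1]^p$ with side $a\ge4/n$ contains one of these grid cubes with side at least $a/2$. Hence, outside an event of probability at most $n^{p+1}e^{-\lambda}$, all such cubes satisfy the bound in (2.2) with $\kappa=2^{-p-1}/L$. For smaller cubes the bound is trivial.

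We apply Theorem 2.2 with $M=L$, $G(u)=\min(u,1)/L$, and $h=\delta/(CLm^2)$. We do so at each of the at most $n^p$ points of $n^{-1}Z^p\cap[b/2,1-b/2]^p$. For large $n$ we have $h\le b/2$ and, by (2.7), $n^{-1/2}\le\delta\le1$. Conditions (2.3) and (2.5) hold by the definition of $\mathcal P(\psi,L)$.

For $2^j\delta\le10L$ we have

$$\mathcal I(2^j\delta)\ge2^j\delta\psi^2(5/\delta)/(10L^2).$$

So the sum in (2.6) is bounded by a geometric series, and (2.6) follows from (2.7) if $C_1$ is large enough.

Thus the bounds of Theorem 2.2 hold at all these grid points with probability at least $1-1/n$. Because $\varphi_n^\pm$ are nondecreasing and $\varphi$ is Lipschitz, the width on $[b,1-b]^p$ is then at most $2\delta+2L/n\le3\delta$. ■

## 6. PROOF OF THEOREM 3.1

We lower the frontier and change the inefficiency density so that its first moments about the old frontier stay the same. The change must preserve (1.3). For this reason we start from a density with a steep part,

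$$f(u)=\frac{(1+u)^{-2}+(1-u/\delta)_+}{1+\delta/2},\qquad u\ge0,$$

where $0<\delta\le1$. Let $\mu$ be the distribution with characteristic function $\psi_{(\beta)}$. In this section $c_2,c_3,\ldots$ are positive constants that depend only on $\beta$.

**LEMMA 6.1.** *There is $t_0=t_0(\beta)\in(0,\frac12]$ with the following property. For $0\le t\le t_0$ there are densities $f_t$, with $f_0=f$, such that $f_t$ vanishes below $t\delta$, is nonincreasing on $[t\delta,\infty)$, equals $f$ on $[\delta,\infty)$, and satisfies*

$$\int\frac{(f_t*\mu-f*\mu)^2}{f*\mu}\le c_2\delta^{1+2\beta}. \tag{6.1}$$

**Proof.** Let $q=\lceil\beta\rceil$. We fix smooth functions $\omega_0,\ldots,\omega_q$, supported in $(\frac12,1)$, such that $\int v^l\omega_j(v)\,dv=I\{j=l\}$ for $0\le j,l\le q$. Let $f_t=f+\Delta$, where

$$\Delta(u)=-f(u)I\{0\le u<t\delta\}+\sum_{j=0}^q\omega_j(u/\delta)\int_0^tv^jf(\delta v)\,dv.$$

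Then $\Delta$ is supported in $[0,\delta]$, $|\Delta|\le c_3$, and $\int u^l\Delta(u)\,du=0$ for $0\le l\le q$. The derivative of the sum is at most $c_4t/\delta$ in absolute value, whereas $f'\le-2/(3\delta)$ on $(0,\delta)$. Hence $f_t$ has the required shape if $t_0$ is small.

If $\beta=0$, then (6.1) holds because $f\ge\frac16$ on $[0,1]$. Let $\beta>0$. Then $\mu$ is the law of the difference of two independent gamma variables with shape $\beta/2$, and its density is at least $c_5e^{-|v|}/(2+|v|)$. Hence

$$f*\mu(z)\ge\tfrac16\mu([z-1,z])\ge c_6e^{-3|z|/2}.$$

Let $\hat\Delta(\zeta)=\int e^{\mathrm i\zeta u}\Delta(u)\,du$. On the lines $\zeta=s\pm3\mathrm i/4$ we have $|\psi_{(\beta)}(\zeta)|\le c_7|\zeta|^{-\beta}$. By Plancherel's theorem, the left side of (6.1) is at most

$$c_8\sum_\pm\int|\hat\Delta(s\pm3\mathrm i/4)|^2\,|s\pm3\mathrm i/4|^{-2\beta}\,ds.$$

The vanishing moments give, on these lines,

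$$|\hat\Delta(\zeta)|\le c_9\delta\min\{1,(\delta|\zeta|)^{q+1}\}\le c_9\delta(\delta|\zeta|)^\beta.$$

So the range $|s|\le1/\delta$ contributes $O(\delta^{1+2\beta})$. On the range $|s|>1/\delta$ we use $|\zeta|^{-2\beta}\le\delta^{2\beta}$ and $\int|\hat\Delta|^2\,ds=O(\delta)$, which gives the same bound. ■

**Proof of Theorem 3.1.** Let the inputs be uniform on $[0,1]^p$, and let $\varphi_0(\mathbf x)=x_1+\cdots+x_p$. We choose $N=\lfloor1/(2\delta)\rfloor^p$ disjoint open cubes $B_1,\ldots,B_N$ with side $\delta$ in $[\frac14,\frac34]^p$. For $1\le j\le N$ we define

$$t_j(\mathbf x)=t_0\operatorname{dist}(\mathbf x,B_j^c)/\delta,\qquad\varphi_j(\mathbf x)=\varphi_0(\mathbf x)-\delta t_j(\mathbf x).$$

These functions are nondecreasing and Lipschitz with constant $p+1$. Any two of them differ by $t_0\delta/2$ at the center of one of the cubes.

Under $P_j$, let $Y=\varphi_0(\mathbf X)-\tilde U+V$, where $\tilde U$ has density $f_{t_j(\mathbf x)}$ given $\mathbf X=\mathbf x$, and $V$ is independent of $(\mathbf X,\tilde U)$ with law $\mu$. Under $P_0$, let $\tilde U$ have density $f$.

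Then $P_j$ is the model (1.1) with frontier $\varphi_j$ and inefficiency $U=\tilde U-\delta t_j(\mathbf X)$. By Lemma 6.1, the conditional density of $U$ is nonincreasing, and it is at least $f(2)\ge2/27$ on $[0,1]$. The conditional laws of $Y$ are tight, uniformly in $\delta$, $j$, and $\mathbf x$. Hence $P_j\in\mathcal P(\psi_{(\beta)},L)$ if $L$ is large enough.

The Kullback–Leibler divergence is bounded by the $\chi^2$ divergence, and $P_j$ differs from $P_0$ only when $\mathbf X\in B_j$. So by (6.1), the divergence of $P_j$ from $P_0$ for $n$ observations is at most $c_2n\delta^{p+1+2\beta}$.

Let $\delta=ar_{n,\beta}$ with $0<a\le1$. By Fano's inequality (see Tsybakov, 2009, Ch. 2), any rule for guessing $j$ is correct with average probability at most

$$\frac{c_2a\log n+\log2}{\log N}\ \longrightarrow\ \frac{c_2a(p+1+2\beta)}p.$$

This limit is less than $\eta$ if $a$ is small. An estimator with uniform error below $t_0\delta/4$ determines $j$. This proves the first statement with $c=at_0/4$. The second follows by applying the first to a function that lies inside the band. ■
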